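\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{result}{Result}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Op}{\mathcal{O}_{\rm p}}

\title{\bf\Large A short proof of the consistency of model-assisted estimators in high-dimensional settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-assisted estimators combine survey weights with predictions fitted on the sample. Dagdoug, Goga and Haziza showed that the regression, ridge, lasso and elastic-net estimators of a population mean have error $\Op(\sqrt{p^3/n})$ when the number $p$ of auxiliary variables grows with the sample size $n$. They also gave sharper rates for ridge regression, orthogonal predictors and tree-based methods. In this article, all of these rates are derived from two elementary lemmas, one on the design and one on the least squares criterion. No regression coefficient is computed, so the matrix inverses, spectral decompositions, constrained reformulation and soft-thresholding formulas of the original proofs are not needed. The argument also extends the ridge rates to the elastic net with correlated predictors.
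\end{abstract}

{\noindent\small\em Key words: Convexity; Design consistency; Elastic net; Lasso; Regression tree; Ridge regression.}

\section{Introduction}

Much of the output of a sample survey consists of estimated population totals. The estimator of Horvitz and Thompson (1952) is unbiased over repeated sampling, but it leaves aside what is known about the population at the estimation stage. A model-assisted estimator uses this knowledge to predict the survey variable, adds up the predictions, and corrects the sum by the weighted sample residuals; see S\"arndal et al.\ (1992). Because the same sample serves for the prediction and for the correction, consistency is not automatic.

With a fixed number $p$ of auxiliary variables, consistency is known for the generalized regression (GREG) estimator (Robinson and S\"arndal, 1983), local polynomials (Breidt and Opsomer, 2000), the lasso (McConville et al., 2017), regression trees (McConville and Toth, 2019) and random forests (Dagdoug et al., 2023). Cardot et al.\ (2017) and Chauvet and Goga (2022) let $p$ diverge in calibration problems, and Ta et al.\ (2020) did so for the GREG estimator under a regression model.

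Dagdoug, Goga and Haziza (2020), hereafter DGH, gave a design-based treatment with diverging $p$. Their main theorem, stated as their Results 3.1 and 3.2, is that the GREG, ridge, lasso and elastic-net estimators converge at the rate $\sqrt{p^3/n}$. Four further statements give rates for ridge regression with a large penalty, orthogonal predictors, trees and forests. We know of no simpler proof of these statements than theirs. More recent work concerns variance estimation (Bouhadra and Dagdoug, 2026), cross-fitted estimators with fixed $p$ (An et al., 2026), or restricted model classes under strongly Rayleigh designs (Sinai et al., 2026).

Our aim is to prove the main theorem of DGH and its four companions by one short argument. DGH analyze the methods one at a time, mostly through a formula for the fitted coefficient. We use only the fact that the coefficient minimizes a convex criterion, and compare it with three competitors. Comparison with the unpenalized coefficient gives the main theorem for all penalties at once. Comparison with zero gives the rates for ridge regression, orthogonal predictors and trees. Comparison with the population coefficient gives $\sqrt n$-consistency. Every conclusion is obtained under the assumptions of DGH or weaker ones, with one necessary exception. Parts 2 and 3 of their ridge result require an assumption that they use in the proof but omit from the statement, and we show that both parts are false without it.

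The tools are not new. Lemma~\ref{design} is the variance calculation of Robinson and S\"arndal (1983) and DGH, expressed through a norm of the design covariance matrix as in Chang (2023). The first comparison appears in DGH's treatment of the elastic net; we observe that it makes their separate arguments for ridge and lasso unnecessary. The second is a form of the basic inequality of penalized regression (B\"uhlmann and van de Geer, 2011). The third is the stability argument of learning theory (Bousquet and Elisseeff, 2002; Steinwart and Christmann, 2008, Chapter 5). Our contribution is to show that these tools suffice.

Section~\ref{setup} fixes the notation and states the lemma on the design. Section~\ref{linear} treats linear working models, Section~\ref{trees} treats trees and forests, and Section~\ref{final} compares the two proofs. The proofs are collected in the Appendix. Assumptions, Results and the Proposition carry the same numbers as in DGH.

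\section{The setup}\label{setup}

A sample $S$ of size $n$ is drawn from $U=\{1,\ldots,N\}$, with membership indicators $I_i$ and inclusion probabilities $\pi_i>0$ and $\pi_{i\ell}$, where $\pi_{ii}=\pi_i$. Unit $i$ carries fixed values $y_i\in\mathbb R$ and $\bx_i\in\mathbb R^p$. Sums over $i$ or $\ell$ run over $U$ unless otherwise indicated. The symbol $\E$ denotes expectation over the design and over any randomization of the fit. We put
\[
w_i=I_i/\pi_i,\qquad \alpha_i=w_i-1,
\]
so that $\E(w_i)=1$. The model-assisted estimator of $t_y=\sum_i y_i$ with coefficient $\be$ is
\begin{equation}\label{ma}
\widehat t(\be)=\sum_i\bx_i^\top\be+\sum_{i\in S}\frac{y_i-\bx_i^\top\be}{\pi_i}
=t_y+\sum_i\alpha_i(y_i-\bx_i^\top\be).
\end{equation}
By the Cauchy--Schwarz inequality in $\mathbb R^{p+1}$,
\begin{equation}\label{cs}
|\widehat t(\be)-t_y|\le D\,\sqrt{1+\|\be\|_2^2},
\qquad\text{where}\quad
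D=\bigg\|\sum_i\alpha_i\binom{y_i}{\bx_i}\bigg\|_2 .
\end{equation}
This holds for every sample and every $\be$, so $\be$ may depend on the sample in any way. The factor $D$ is controlled by the following lemma.

\begin{lemma}\label{design}
Let $K=\max_i\sum_\ell|\E(\alpha_i\alpha_\ell)|$. For fixed vectors $\bu_i$ of any common dimension,
\[
\E\Big\|\sum_i\alpha_i\bu_i\Big\|_2^2\le K\sum_i\|\bu_i\|_2^2 .
\]
If the $\bu_i$ are functions of a random element $\mathcal A$, the same bound holds conditionally on $\mathcal A$, with $K_{\mathcal A}=\max_i\sum_\ell|\E(\alpha_i\alpha_\ell\mid\mathcal A)|$ in place of $K$.
\end{lemma}

\section{Least squares and penalized estimators}\label{linear}

\subsection{A common criterion}

For weights $\omega_i\ge0$ and tuning parameters $\lambda,\mu\ge0$, consider
\begin{equation}\label{crit}
Q_\omega(\be)=\sum_i\omega_i(y_i-\bx_i^\top\be)^2+\lambda\|\be\|_2^2+\mu\|\be\|_1 .
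\end{equation}
With $\omega_i=w_i$ and $\lambda=\mu=0$, the minimizer is the weighted least squares coefficient $\widehat\be$, and $\widehat t_{\rm greg}=\widehat t(\widehat\be)$. With $\omega_i=w_i$ and $\lambda+\mu>0$, we write $\widehat\be_{\rm pen}$ for any minimizer and set $\widehat t_{\rm pen}=\widehat t(\widehat\be_{\rm pen})$. This is the ridge estimator if $\mu=0$, the lasso estimator if $\lambda=0$, and the elastic-net estimator otherwise.

With all $\omega_i=1$, a minimizer is the population coefficient $\widetilde\be$. Its residuals are $e_i=y_i-\bx_i^\top\widetilde\be$, and $\widehat t_{\rm diff}=\widehat t(\widetilde\be)$ is the corresponding difference estimator.

\subsection{Three comparisons}

The next lemma is deterministic and places no condition on the $\bx_i$.

\begin{lemma}\label{fit}
Let $\be^*$ minimize $Q_\omega$, and let $f_i=\bx_i^\top\be^*$.
\begin{enumerate}
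\item[(a)] If $\lambda+\mu>0$ and $\be^\circ$ minimizes $\sum_i\omega_i(y_i-\bx_i^\top\be)^2$, then $\|\be^*\|_2\le\|\be^\circ\|_1$.
\item[(b)] $\sum_i\omega_i(y_i-f_i)^2+\sum_i\omega_if_i^2+2\lambda\|\be^*\|_2^2\le\sum_i\omega_iy_i^2$.
\item[(c)] If $\widetilde\be$ is computed with the same $\lambda$ and $\mu$, then $\lambda\|\be^*-\widetilde\be\|_2\le\big\|\sum_i(\omega_i-1)e_i\bx_i\big\|_2$.
\end{enumerate}
\end{lemma}

\subsection{Consistency in a high-dimensional setting}

Limits are taken along a sequence of nested populations indexed by $v$, as in Isaki and Fuller (1982). Both $N$ and $n$ tend to infinity, and $p\ge1$ may do so. The index $v$ is suppressed, and the positive constants $c,C_1,C_2,\ldots$ do not depend on it. The assumptions of DGH are the following.
\begin{description}
\item[(H1)] $\sum_iy_i^2\le C_1N$.
\item[(H2)] $n/N$ converges to a limit in $(0,1)$.
\item[(H3)] $\min_i\pi_i\ge c$ and $\max_{i\ne\ell}|\pi_{i\ell}-\pi_i\pi_\ell|=\OO(1/n)$.
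\item[(H4)] $\max_i\|\bx_i\|_2^2\le C_2p$.
\item[(H5)] $\|\widehat\be\|_1=\Op(p)$.
\end{description}
Since $\E(\alpha_i\alpha_\ell)=(\pi_{i\ell}-\pi_i\pi_\ell)/(\pi_i\pi_\ell)$, Assumptions (H2) and (H3) give
\[
K\le c^{-1}+c^{-2}N\max_{i\ne\ell}|\pi_{i\ell}-\pi_i\pi_\ell|=\OO(1).
\]
Hence, by Lemma~\ref{design} and (H1),
\begin{equation}\label{D}
\E(D^2)=\OO(Np)\qquad\text{whenever}\qquad\sum_i\|\bx_i\|_2^2=\OO(Np).
\end{equation}

The first two results form the main theorem. They need only part (a) of Lemma~\ref{fit}.

\begin{result}\label{greg}
Under (H1)--(H5), $N^{-1}(\widehat t_{\rm greg}-t_y)=\Op(\sqrt{p^3/n})$.
\end{result}

\begin{result}\label{pen}
Under (H1)--(H5), the ridge, lasso and elastic-net estimators satisfy $N^{-1}(\widehat t_{\rm pen}-t_y)=\Op(\sqrt{p^3/n})$. The tuning parameters may depend on the sample.
\end{result}

All four estimators are therefore design-consistent when $p^3/n\to0$. A large quadratic penalty makes (H5) unnecessary and gives faster rates.

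\begin{result}\label{ridge}
Suppose that (H1)--(H3) hold, that $\lambda>0$ and $\mu\ge0$ are nonrandom, and that $N/\lambda=\OO(1)$.
\begin{enumerate}
\item If the largest eigenvalue of $\sum_i\bx_i\bx_i^\top$ is $\OO(N)$, or if (H4) holds, then
\[
\E\|\widehat\be_{\rm pen}\|_2^2=\OO(1)\qquad\text{and}\qquad N^{-1}\E|\widehat t_{\rm pen}-t_y|=\OO(\sqrt{p/n}).
\]
\item If (H4) holds, then $\E\|\widehat\be_{\rm pen}-\widetilde\be\|_2^2=\OO(p/n)$.
\item If (H4) holds, then
\[
N^{-1}\E|\widehat t_{\rm pen}-\widehat t_{\rm diff}|=\OO(p/n)\qquad\text{and}\qquad
N^{-1}\E|\widehat t_{\rm pen}-t_y|=\OO(n^{-1/2}+p/n).
\]
In particular, $N^{-1}(\widehat t_{\rm pen}-\widehat t_{\rm diff})=\Op(p/n)$, and the second bound is $\OO(n^{-1/2})$ when $p=\OO(\sqrt n)$.
\end{enumerate}
\end{result}

DGH treat the ridge case $\mu=0$. They leave open improved rates for the elastic net with non-orthogonal predictors, which the case $\mu>0$ provides when the quadratic penalty is large.

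\begin{remark}\label{counter}
DGH state all three parts under the eigenvalue condition and do not list (H4), although their proof of parts 2 and 3 uses it. With the eigenvalue condition in place of (H4), the bound in part 2 and both bounds in part 3 can fail for ridge regression. Once (H4) is assumed, Result~\ref{ridge} shows that the eigenvalue condition can be dropped.
\end{remark}

For orthogonal predictors, no lower bound on the penalty is needed.

\begin{proposition}\label{orth}
Suppose that (H1)--(H3) hold and that $\sum_iw_ix_{ij}x_{ik}=0$ for all $j\ne k$ and every possible sample. Suppose also that $\sum_ix_{ij}^4\le C_3N$ and $\sum_ix_{ij}^2\ge C_4N$ for all $j$. Then $N^{-1}(\widehat t_{\rm greg}-t_y)$ and $N^{-1}(\widehat t_{\rm pen}-t_y)$ are $\Op(\sqrt{p/n})$.
\end{proposition}

\section{Tree-based methods}\label{trees}

\subsection{Regression trees}

A tree uses the sample to build a partition $\mathcal A=\{A_1,\ldots,A_T\}$ of $\mathbb R^p$, and predicts by a weighted mean in each region. Let $\bz_i$ be the vector of indicators $z_{ij}=\mathbf 1(\bx_i\in A_j)$. The vector $\widehat\be_{\rm tree}$ of regional means minimizes (\ref{crit}) with $\lambda=\mu=0$ and with $\bz_i$ in place of $\bx_i$. The same substitution in (\ref{ma}) defines $\widehat t_{\rm tree}=\widehat t(\widehat\be_{\rm tree})$.

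We require that, for some nonrandom $n_0$ with $1\le n_0\le N$, the fitting weights satisfy
\begin{equation}\label{leaf}
\E(\omega_i)\le1\quad\text{for all }i,\qquad\qquad\sum_i\omega_iz_{ij}\ge n_0\quad\text{for all }j.
\end{equation}
The trees of DGH have $\omega_i=w_i$ and at least $n_0$ sampled units in each region, so they satisfy (\ref{leaf}). We keep their assumption on the dependence between the partition and the sample.
\begin{description}
\item[(H6)] The quantities $r_{i\ell}=\E(I_iI_\ell\mid\mathcal A)-\pi_{i\ell}$ satisfy $\E(\max_{i,\ell\in U}|r_{i\ell}|)=\OO(1/n)$.
\end{description}

\begin{result}\label{tree}
Under (H1)--(H3), (H6) and (\ref{leaf}), $N^{-1}\E|\widehat t_{\rm tree}-t_y|=\OO(n_0^{-1/2})$, whatever the value of $p$.
\end{result}

The proof in DGH also uses an upper bound of $2n_0-1$ sampled units per region. Ours does not.

\subsection{Random forests}

A forest averages the predictions of $B$ randomized trees, and $\widehat t_{\rm rf}$ is the model-assisted estimator built on this average. Condition (\ref{leaf}) allows each tree to be fitted on a bootstrap resample. Indeed, if unit $i$ is drawn $m_i$ times in $n$ uniform draws from $S$, then $\E(m_i\mid S)=I_i$. Both $\omega_i=m_i$ and $\omega_i=m_i/\pi_i$ therefore satisfy (\ref{leaf}) when every region receives at least $n_0$ draws.

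\begin{result}\label{forest}
Suppose that (H1)--(H3) hold and that the $B$ trees satisfy (\ref{leaf}) and (H6) with common constants. Then $N^{-1}\E|\widehat t_{\rm rf}-t_y|=\OO(n_0^{-1/2})$.
\end{result}

A common constant in (H6) exists automatically if $B$ is fixed or the trees are generated by the same random mechanism.

\begin{proof}
This step is the same as in DGH. A model-assisted estimator is affine in the predictions, so $\widehat t_{\rm rf}$ is the average of the $B$ tree estimators. Apply the triangle inequality and Result~\ref{tree}.
\end{proof}

\section{Final remarks}\label{final}

Table~\ref{compare} lists the steps of the original proofs that have been removed. For the GREG estimator alone the saving is small, since DGH already argue by variance bounds and the Cauchy--Schwarz inequality. The gain comes from the penalized and tree-based estimators, whose separate analyses are all replaced by Lemma~\ref{fit}.

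\begin{table}[h]
\centering\small
\begin{tabular}{lp{7.2cm}l}
\toprule
Statement & Steps in DGH & Replacement\\
\midrule
All & Separate second-moment expansions for $y_i$, $\bx_i$ and $\bz_i$ & Lemma~\ref{design}\\
Result~\ref{pen} & Spectral decomposition for ridge, constrained reformulation for lasso, a third argument for elastic net & Lemma~\ref{fit}(a)\\
Result~\ref{ridge} & Closed form, spectral norms of an inverse and of the population Gram matrix & Lemma~\ref{fit}(b),(c)\\
Proposition~\ref{orth} & Soft-thresholding formulas, spectral norms & Lemma~\ref{fit}(b)\\
Result~\ref{tree} & Two spectral norms, upper bound on node sizes & Lemma~\ref{fit}(b)\\
\bottomrule
\end{tabular}
\caption{Steps of the original proofs and their replacements.}\label{compare}
\end{table}

The proofs of parts (b) and (c) use only that $\|\cdot\|_1$ is convex and minimal at zero. Result~\ref{ridge} therefore remains true with any finite nonrandom penalty having these two properties, such as a group lasso penalty, in place of $\mu\|\be\|_1$. Assumptions (H5) and (H6) are conditions on the fit itself, and we have not tried to derive them from more primitive ones.

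\section*{References}
\begin{list}{}{\leftmargin 0.5cm\itemindent -0.5cm\itemsep 0pt}\small
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\item Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.
\item Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. \emph{Annals of Statistics}, 28:1026--1053.
\item B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\item Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. \emph{Statistica Sinica}, 27:243--260.
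\item Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.
\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{Journal of Statistical Planning and Inference}, 217:177--187.
\item Dagdoug, M., Goga, C. and Haziza, D. (2020). Model-assisted estimation in high-dimensional settings for survey data. arXiv:2012.07385. Our numbering and comments refer to the arXiv text dated April 8, 2021.
\item Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation through random forests in finite population sampling. \emph{Journal of the American Statistical Association}, 118:1234--1251.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685.
\item Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. \emph{Journal of the American Statistical Association}, 77:89--96.
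\item McConville, K. S., Breidt, F. J., Lee, T. C. M. and Moisen, G. G. (2017). Model-assisted survey regression estimation with the lasso. \emph{Journal of Survey Statistics and Methodology}, 5:131--158.
\item McConville, K. S. and Toth, D. (2019). Automated selection of post-strata using a model-assisted regression tree estimator. \emph{Scandinavian Journal of Statistics}, 46:389--413.
\item Robinson, P. M. and S\"arndal, C.-E. (1983). Asymptotic properties of the generalized regression estimator in probability sampling. \emph{Sankhy\=a B}, 45:240--248.
\item S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.
\item Sinai, A., Lei, L., Luo, X. and Zheng, W. (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.
\item Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
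\item Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \emph{Statistica Sinica}, 30:1135--1154.
\end{list}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{design}}
Let $\gamma_{i\ell}=\E(\alpha_i\alpha_\ell)=\gamma_{\ell i}$. The left-hand side equals
\[
\sum_{i,\ell}\gamma_{i\ell}\,\bu_i^\top\bu_\ell
\le\sum_{i,\ell}|\gamma_{i\ell}|\,\frac{\|\bu_i\|_2^2+\|\bu_\ell\|_2^2}{2}
\le K\sum_i\|\bu_i\|_2^2 .
\]
For the conditional version, take $\gamma_{i\ell}=\E(\alpha_i\alpha_\ell\mid\mathcal A)$.\qed

\subsection*{Proof of Lemma~\ref{fit}}
(a) Let $J(\be)=\lambda\|\be\|_2^2+\mu\|\be\|_1$ and $\varphi(s)=\lambda s^2+\mu s$. Since $\be^\circ$ minimizes the sum of squares and $\be^*$ minimizes this sum plus $J$, we have $J(\be^*)\le J(\be^\circ)$. As $\|\cdot\|_2\le\|\cdot\|_1$,
\[
\varphi(\|\be^*\|_2)\le J(\be^*)\le J(\be^\circ)\le\varphi(\|\be^\circ\|_1),
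\]
and $\varphi$ is strictly increasing on $[0,\infty)$.

\medskip\noindent
(b) The quadratic part of $Q_\omega$ has gradient $-2\bg$ at $\be^*$, where $\bg=\sum_i\omega_i(y_i-f_i)\bx_i-\lambda\be^*$. For any $\be$ and $0<s<1$, convexity of $\|\cdot\|_1$ gives
\[
0\le Q_\omega\big(\be^*+s(\be-\be^*)\big)-Q_\omega(\be^*)
\le-2s\,\bg^\top(\be-\be^*)+s\mu\big(\|\be\|_1-\|\be^*\|_1\big)+\OO(s^2).
\]
Dividing by $s$ and letting $s\to0$ yields
\begin{equation}\label{vi}
2\bg^\top(\be-\be^*)\le\mu\big(\|\be\|_1-\|\be^*\|_1\big).
\end{equation}
At $\be=\mathbf 0$ this gives $\bg^\top\be^*\ge0$, that is, $\sum_i\omega_i(y_i-f_i)f_i\ge\lambda\|\be^*\|_2^2$. Now multiply the identity $y_i^2=(y_i-f_i)^2+f_i^2+2(y_i-f_i)f_i$ by $\omega_i$ and sum over $i$.

\medskip\noindent
(c) Let $\bd=\be^*-\widetilde\be$ and $\widetilde\bg=\sum_ie_i\bx_i-\lambda\widetilde\be$. Add (\ref{vi}) at $\be=\widetilde\be$ to its analogue for the population criterion at $\be=\be^*$. The right-hand sides cancel. Since $y_i-f_i=e_i-\bx_i^\top\bd$, we obtain
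\[
0\le(\bg-\widetilde\bg)^\top\bd=\bd^\top\sum_i(\omega_i-1)e_i\bx_i-\sum_i\omega_i(\bx_i^\top\bd)^2-\lambda\|\bd\|_2^2 .
\]
Hence $\lambda\|\bd\|_2^2\le\|\bd\|_2\,\|\sum_i(\omega_i-1)e_i\bx_i\|_2$.\qed

\subsection*{Proof of Results~\ref{greg} and~\ref{pen}}
Both $\widehat\be$ and, by Lemma~\ref{fit}(a), $\widehat\be_{\rm pen}$ have Euclidean norm at most $\|\widehat\be\|_1=\Op(p)$. By (H4) and (\ref{D}), $D=\Op(\sqrt{Np})$. The error in (\ref{cs}) is therefore $\Op(\sqrt{Np^3})$. Divide by $N$ and use $n\le N$.\qed

\subsection*{Proof of Result~\ref{ridge}}
\begin{enumerate}
\item Lemma~\ref{fit}(b) gives $\E\|\widehat\be_{\rm pen}\|_2^2\le C_1N/(2\lambda)=\OO(1)$. The sum $\sum_i\|\bx_i\|_2^2$ is the trace of $\sum_i\bx_i\bx_i^\top$, so it is $\OO(Np)$ under either hypothesis. By (\ref{cs}), (\ref{D}) and the Cauchy--Schwarz inequality,
\[
\E|\widehat t_{\rm pen}-t_y|\le\big\{\E(D^2)\,(1+\E\|\widehat\be_{\rm pen}\|_2^2)\big\}^{1/2}=\OO(\sqrt{Np}).
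\]
\item Lemma~\ref{fit}(b) with all $\omega_i=1$ gives $\sum_ie_i^2\le C_1N$. Let $\bd=\widehat\be_{\rm pen}-\widetilde\be$. By Lemma~\ref{fit}(c), Lemma~\ref{design} and (H4),
\[
\E\|\bd\|_2^2\le\frac K{\lambda^2}\sum_ie_i^2\|\bx_i\|_2^2\le\frac{KC_1C_2Np}{\lambda^2}=\OO(p/N).
\]
\item By (\ref{ma}), $\widehat t_{\rm pen}-\widehat t_{\rm diff}=-\bd^\top\sum_i\alpha_i\bx_i$ and $\widehat t_{\rm diff}-t_y=\sum_i\alpha_ie_i$. Lemma~\ref{design} then gives
\[
\E|\widehat t_{\rm pen}-\widehat t_{\rm diff}|\le\big(KC_2Np\;\E\|\bd\|_2^2\big)^{1/2}=\OO(p),
\qquad \E|\widehat t_{\rm diff}-t_y|\le\sqrt{KC_1N}.
\]
The triangle inequality completes the proof.\qed
\end{enumerate}

\subsection*{Proof of Remark~\ref{counter}}
Take $N=|U_v|=64^v$, $\lambda=N$, $\mu=0$, and simple random sampling without replacement with $n=N/2$. For each $k\ge1$, mark $4^k$ units of $U_k\setminus U_{k-1}$. Give each of them $y_i=4^k$ and an auxiliary variable of its own, equal to $8^k$ at that unit and to zero elsewhere. Unmarked units have $y_i=0$. Then $p=\OO(N^{1/3})$, $\sum_iy_i^2<2N$, and $\sum_i\bx_i\bx_i^\top$ is diagonal with largest entry $N$. Thus (H1)--(H3) and the eigenvalue condition hold.

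The ridge coefficient attached to a marked unit $i$ of level $k$ is $32^k\omega_i/(64^k\omega_i+N)$. It increases with $\omega_i$, which is $0$ or $2$ in the sample fit and $1$ in the population fit. The corresponding coordinate of $\bd=\widehat\be_{\rm pen}-\widetilde\be$ therefore has the sign of $\alpha_i=\pm1$. For $k=v$, its absolute value is at least $2^{-v}/6$. So, for every sample,
\[
\|\bd\|_2^2\ge\frac1{36},\qquad
|\widehat t_{\rm pen}-\widehat t_{\rm diff}|\ge4^v\cdot8^v\cdot\frac{2^{-v}}6=\frac{N^{2/3}}6 .
\]
The bound $\E|\widehat t_{\rm diff}-t_y|=\OO(\sqrt N)$ was proved without (H4). Hence $N^{-1}\E|\widehat t_{\rm pen}-t_y|$ is at least of order $N^{-1/3}$, and all three bounds fail.\qed

\subsection*{Proof of Proposition~\ref{orth}}
Put $u_{ij}=x_{ij}/(\sum_\ell x_{\ell j}^2)^{1/2}$ and $\rho_j=\sum_iw_iu_{ij}^2$. For $\be^*=\widehat\be$ or $\widehat\be_{\rm pen}$, orthogonality and Lemma~\ref{fit}(b) give
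\[
C_4N\,(\min_j\rho_j)\,\|\be^*\|_2^2\le\sum_iw_i(\bx_i^\top\be^*)^2\le C_1N/c .
\]
Also $\sum_i\|\bx_i\|_2^2\le\sqrt{C_3}\,Np$. By (\ref{cs}) and (\ref{D}), it suffices to show that $\min_j\rho_j\ge1/4$ with probability tending to one. With $C=C_3/C_4^2$ we have $\sum_iu_{ij}^4\le C/N$, so Lemma~\ref{design} and Chebyshev's inequality give
\begin{equation}\label{rho}
\E(\rho_j-1)^2\le KC/N,\qquad \mathbb P(\rho_j<1/4)\le2KC/N .
\end{equation}
A union bound finishes the proof when $p/n\to0$, which is the range where the rate gives consistency.

DGH bound each $1/\rho_j$ in probability and pass to the maximum over $j$ without further argument. We now justify this step for all $p$. Taking expectations in the orthogonality condition shows that the matrix $(u_{ij})$ has orthonormal columns. Its rows $\bu_i$ thus satisfy $\sum_{i,\ell}(\bu_i^\top\bu_\ell)^2=p\le N$. The matrix $\sum_i\alpha_i\bu_i\bu_i^\top$ is diagonal with entries $\rho_j-1$, so the expected sum of its squared entries is
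\[
\sum_{i,\ell}\E(\alpha_i\alpha_\ell)(\bu_i^\top\bu_\ell)^2=\sum_j\E(\rho_j-1)^2\le KC .
\]
By (H2) and (H3), the terms with $i\ne\ell$ total $\OO(p/N)=\OO(1)$. As $\E(\alpha_i^2)\ge1-\pi_i$, it follows that $\sum_i(1-\pi_i)\|\bu_i\|_2^4=\OO(1)$.

Let $V=\{i:\|\bu_i\|_2^2>N^{-1/3}\}$. Then $\E|V\setminus S|=\OO(N^{2/3})$, and by the Cauchy--Schwarz inequality,
\[
\max_j\sum_{i\in V\setminus S}u_{ij}^2\le\big(C|V\setminus S|/N\big)^{1/2}=o_{\rm p}(1).
\]
Since $w_i\ge1$ on $S$, we have $\rho_j\ge1/2-o_{\rm p}(1)$ uniformly over the columns with $\sum_{i\in V}u_{ij}^2\ge1/2$. The other columns number at most $2\sum_{i\notin V}\|\bu_i\|_2^2\le2N^{2/3}$, so (\ref{rho}) and a union bound cover them.\qed

\subsection*{Proof of Result~\ref{tree}}
Expanding $\alpha_i\alpha_\ell$ gives
\[
\E(\alpha_i\alpha_\ell\mid\mathcal A)-\E(\alpha_i\alpha_\ell)=\frac{r_{i\ell}}{\pi_i\pi_\ell}-\frac{r_{ii}}{\pi_i}-\frac{r_{\ell\ell}}{\pi_\ell}.
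\]
Thus $K_{\mathcal A}\le K+3c^{-2}N\max_{i,\ell}|r_{i\ell}|$, and $\E(K_{\mathcal A})=\OO(1)$ by (H2) and (H6). Define $D$ as in (\ref{cs}) with $\bz_i$ in place of $\bx_i$. Since $\|\bz_i\|_2=1$, the conditional form of Lemma~\ref{design} gives $\E(D^2)\le(C_1+1)N\,\E(K_{\mathcal A})=\OO(N)$.

By (\ref{leaf}) and Lemma~\ref{fit}(b),
\[
n_0\|\widehat\be_{\rm tree}\|_2^2\le\sum_i\omega_i(\bz_i^\top\widehat\be_{\rm tree})^2\le\sum_i\omega_iy_i^2 ,
\]
and the last sum has expectation at most $C_1N$. By (\ref{cs}) and $n_0\le N$,
\[
\E|\widehat t_{\rm tree}-t_y|\le\big\{\E(D^2)\,(1+C_1N/n_0)\big\}^{1/2}=\OO(N/\sqrt{n_0}),
\]
which is the stated rate.\qed

\end{document}
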